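\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short proof that blockchain censorship can be costly for whales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jiang, Yeo and Wen~\cite{jiang}. In their model, validators of two sizes (whales and minnows), none of them indispensable, join a censoring coalition in uniformly random order. The theorem gives a range of required coalition sizes in which the whales earn strictly less in expectation than under honest play. Our proof consists of two counting arguments: one exchanges a whale with a minnow, and the other counts the whales who are admitted late. We recover the whole range, together with the explicit number of validators that makes it non-empty. We also obtain a closed-form range that is non-empty for every number of validators the model allows.
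\end{abstract}

\section{Introduction}
The validators of a blockchain can raise their share of the block rewards by agreeing to ignore some of their peers. Yeo and Zhang~\cite{yeo} showed that one public message suffices to organise such an attack. Validators answer the message in random order, and the early arrivals form a coalition that censors the others.

Jiang, Yeo and Wen~\cite{jiang} asked how the largest validators fare when the coalition needs both voting power at least $t$ and, to escape detection, at least $k$ members. In their model, $w$ of the $n$ validators are whales of power $\alpha\leq1-t$ each. The remaining power is divided equally among smaller validators, the minnows, and the arrival order is uniform. For large $n$, their main theorem gives an explicit range of $k$ in which the expected total reward of the whales is less than their honest reward $\alpha w$.

In this work, we prove that theorem by counting. The reason for the loss is that a whale dilutes its own coalition. It is no more likely than a minnow to be among the first $k$ arrivals, but next to the same $k-1$ partners it receives less per unit of power. The whales can make up for this only by being admitted after position $k$, and when $k$ is large there are few such admissions on average.

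\subsection{Our contributions}
Both results below are for the model just described.
\begin{itemize}
\item (Proof.) We prove Theorem~1 of~\cite{jiang} with the same range of $k$, for every feasible value of its parameter $m$, and with the same explicit $n_0$ (\Cref{thm:main}). The proof is self-contained. Two short lemmas take the place of the five lemmas and three propositions of~\cite{jiang}.
\item (Analysis.) The same lemmas show that two linear inequalities in $k$ suffice for the whales to lose (\Cref{cor:linear}). These hold at $k=n-1$ for every $n$ in the model, whereas $n_0$ is exponential in $w$.
\end{itemize}

\subsection{Related work}
\paragraph{Blockchain censorship attacks.}
The attack is due to~\cite{yeo}. The whale and minnow model and the theorem are due to~\cite{jiang}, which contains the only earlier proof we know. That proof splits the whales' reward according to whether the first $k$ arrivals reach power $t$, and passes to a hypergeometric upper bound. It estimates this bound with Jensen's inequality for strongly concave functions, the hypergeometric variance, and a term-by-term tail estimate.

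We keep the plan of~\cite{jiang}, which is to weigh the loss in a coalition of size exactly $k$ against an error controlled by $m$. Our closing check of $n_0$ is also a condensed form of theirs. What we replace is the derivation of the loss and of the error. We need no intermediate bound, hypergeometric mass function, variance, concavity or differentiation.

\paragraph{Weighted voting and random committees.}
Coalitions formed in uniformly random order go back to Shapley and Shubik~\cite{shapley}. Exchanging two players is the standard way to show that a power index is monotone in the weights (see~\cite{holler} for a discussion of this property), and we borrow the device in \Cref{lem:exchange}. That lemma can be read as a bound on the bias of a ratio estimator, a classical subject in survey sampling~\cite{hartley}. Melnikov et al.~\cite{melnikov} study the complementary problem of drawing a fixed-size committee so that each participant's expected share equals its weight.

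\subsection{Organisation}
\Cref{sec:background} sets up the model. \Cref{sec:whales} contains the two counting arguments, and \Cref{sec:validity} deduces the main theorem. \Cref{sec:examples} works out two examples, and \Cref{sec:discussion} closes with open questions.

\section{Background and notation}\label{sec:background}
\paragraph{Notation.}
Throughout, $[n]=\{1,\dots,n\}$ and $\mathbb{N}=\{0,1,\dots\}$. The indicator of an event $E$ is $\mathbf{1}\{E\}$, and $\binom{i}{j}=0$ when $j>i$.

\subsection{Glossary}
For ease of comparison, the following symbols have the same meaning as in~\cite{jiang}.
\begin{description}
\item[$t$, $k$:] The power and the number of members that the coalition must reach.
\item[$w$:] How many of the $n$ validators are whales.
\item[$\alpha$, $\varepsilon$:] The power of one whale and of one minnow.
\item[$S_j$, $N_j$:] The power of the first $j$ arrivals, and the number of whales among them.
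\item[$K$:] The final size of the coalition.
\item[$\Phi(k,t)$:] The expected total reward of the whales under the attack.
\end{description}

\subsection{Model}
Validator $i\in[n]$ has voting power $v_i>0$. We write $v(B)=\sum_{i\in B}v_i$ and normalise so that $v([n])=1$. Under honest play, validator $i$ earns $v_i$. Under the attack, the validators arrive in an order drawn uniformly from all $n!$ orders, and $S_j$ denotes the power of the first $j$ of them.

\begin{definition}[Attacking coalition]\label{def:coalition}
Given $0<t<1$ and an integer $1\leq k<n$, the coalition consists of the first
\[
K\coloneqq\min\{j\geq k\mid S_j\geq t\}
\]
arrivals. Each member $i$ earns $v_i/S_K$, and every other validator earns $0$.
\end{definition}

\section{Whales and minnows}\label{sec:whales}
From now on there are $w$ whales of power $\alpha$ and $n-w$ minnows of power $\varepsilon$, where
\begin{equation}\label{eq:model}
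1\leq w<n,\qquad \alpha>\varepsilon=\frac{1-\alpha w}{n-w}>0,\qquad 0<t\leq1-\alpha.
\end{equation}
The condition $t\leq1-\alpha$ is the ``no big player'' assumption of~\cite{yeo}, which~\cite{jiang} also makes. Let $N_j$ be the number of whales among the first $j$ arrivals.

\begin{definition}[Whale's gain~\cite{jiang}]
\[
\Phi(k,t)\coloneqq\E\left[\frac{\alpha N_K}{S_K}\right].
\]
\end{definition}

Call a whale \emph{late} if its position $j$ satisfies $k<j\leq K$. There are $N_K-N_k$ late whales. Using $S_K\geq S_k$ for the whales among the first $k$ arrivals, and $S_K\geq t$ for the late ones, we get
\begin{equation}\label{eq:split}
\Phi(k,t)\leq\E\left[\frac{\alpha N_k}{S_k}\right]+\frac{\alpha}{t}\,\E[N_K-N_k].
\end{equation}
\Cref{lem:exchange} bounds the first term and \Cref{lem:late} bounds the second.

\begin{lemma}[Exchange]\label{lem:exchange}
For $1\leq k<n$, we have $\E[\alpha N_k/S_k]<\alpha w-L(k)$, where
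\[
L(k)\coloneqq\alpha w(1-\alpha w)(\alpha-\varepsilon)\frac{k(n-k)}{n(n-1)}.
\]
\end{lemma}
\begin{proof}
The set $A$ of the first $k$ arrivals is a uniform $k$-subset of $[n]$. Fix a whale $a$ and a minnow $b$, and put
\[
x\coloneqq\E\left[\frac{\mathbf{1}\{a\in A\}}{v(A)}\right],\qquad
y\coloneqq\E\left[\frac{\mathbf{1}\{b\in A\}}{v(A)}\right].
\]
By symmetry, the whales' expected share of $v(A)$ is $\alpha wx$ and the minnows' is $(1-\alpha w)y$. These add up to $1$, so $x=1-(1-\alpha w)(y-x)$ and
\[
\E\left[\frac{\alpha N_k}{S_k}\right]=\alpha w-\alpha w(1-\alpha w)(y-x).
\]
Sets containing both or neither of $a,b$ contribute nothing to $y-x$. The other sets come in pairs $B\cup\{b\}$, $B\cup\{a\}$, where $B$ is a $(k-1)$-subset of $[n]\setminus\{a,b\}$. Both sets of a pair have power less than $1$, so
\[
\frac{1}{v(B)+\varepsilon}-\frac{1}{v(B)+\alpha}
=\frac{\alpha-\varepsilon}{(v(B)+\varepsilon)(v(B)+\alpha)}>\alpha-\varepsilon.
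\]
Summing over $B$ gives
\[
y-x>(\alpha-\varepsilon)\frac{\binom{n-2}{k-1}}{\binom{n}{k}}=(\alpha-\varepsilon)\frac{k(n-k)}{n(n-1)},
\]
as required.\qed
\end{proof}

For an integer $0\leq m<w$, put
\[
k_m\coloneqq\left\lceil m+\frac{t-\alpha m}{\varepsilon}\right\rceil,\qquad r\coloneqq w-m+1.
\]
The condition $k\geq k_m$ says that $\varepsilon k+(\alpha-\varepsilon)m\geq t$. Under it, every set with at least $k$ members and at least $m$ whales has power at least $t$.

\begin{lemma}[Late whales]\label{lem:late}
For $0\leq m<w$ and $1\leq k<n$ with $k\geq k_m$,
\[
\E[N_K-N_k]\leq\binom{w}{r}\frac{\binom{n-k}{r}}{\binom{n}{r}}
\leq\binom{w}{r}\left(\frac{n-k}{n}\right)^{r}.
\]
\end{lemma}
\begin{proof}
The validators ahead of a late whale number at least $k$ and have power less than $t$. Hence at most $m-1$ of them are whales, and at least $r-1$ whales are still to come. Assign to the late whale the set consisting of itself and the next $r-1$ whales in the arrival order. This is a set of $r$ whales in the last $n-k$ positions. Different late whales receive different sets, since each is the earliest member of its own.

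There are $\binom{w}{r}$ sets of $r$ whales. Each lies in the last $n-k$ positions with probability $\binom{n-k}{r}/\binom{n}{r}\leq\left(\frac{n-k}{n}\right)^r$, so the claim follows by linearity of expectation. (For $m=0$ there are no late whales and both bounds are $0$.)\qed
\end{proof}

\section{Analysis of the validity range}\label{sec:validity}
It remains to check that, on the range given in~\cite{jiang}, the late whales cannot make up for the loss $L(k)$. We first recall the quantities that describe this range:
\begin{align*}
\Lambda(m)&\coloneqq\sum_{0\leq j<m}\binom{w}{j},\\
\mathcal{F}&\coloneqq\mathbb{N}\cap\left[\frac{t(n-w)-(1-\alpha w)(n-1)}{\alpha n-1},\,w-1\right],\\
n_0&\coloneqq\left\lceil w+1+\frac{1}{\alpha}+\frac{(w-1)(2^w-w-1)}{\alpha(1-\alpha w)wt}\right\rceil.
\end{align*}
For $0\leq m<w$, the threshold $\hat{k}(m,n)$ is the real $k\in[0,n)$ that gives equality in
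\begin{equation}\label{eq:khat}
\frac{k}{n}L(k)\geq\frac{\alpha}{t}\,m\Lambda(m)\left(\frac{n-k}{n-w}\right)^{r}.
\end{equation}
This is inequality~(3) of~\cite{jiang}, with $\varepsilon(n-w)$ written as $1-\alpha w$. After division by $(n-k)^r$, the right side is a non-negative constant and the left side is a positive multiple of $k^2/(n-k)^{w-m}$, which increases strictly from $0$ to $\infty$. So $\hat{k}$ is well defined, and \eqref{eq:khat} holds for $k\in[0,n)$ exactly when $k\geq\hat{k}$.

\begin{theorem}[Jiang, Yeo and Wen~\cite{jiang}]\label{thm:main}
Assume \eqref{eq:model} and a uniform arrival order. Then $\mathcal{F}$ is non-empty, and for every $m\in\mathcal{F}$,
\[
\Phi(k,t)<\alpha w\qquad\text{for all integers }k\text{ with }\max\{k_m,\hat{k}(m,n),w\}\leq k<n.
\]
If $n\geq n_0$, each of these ranges contains $k=n-1$.
\end{theorem}
\begin{proof}
We have $\binom{w}{r}\leq m\Lambda(m)$: both sides vanish for $m=0$, and otherwise $\binom{w}{r}=\binom{w}{m-1}$ is a term of $\Lambda(m)$. For $k$ in the stated range, \Cref{lem:late} and \eqref{eq:khat} therefore give
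\[
\frac{\alpha}{t}\,\E[N_K-N_k]\leq\frac{\alpha}{t}\,m\Lambda(m)\left(\frac{n-k}{n-w}\right)^{r}\leq L(k).
\]
By \eqref{eq:split} and \Cref{lem:exchange}, $\Phi(k,t)<\alpha w$.

We turn to non-emptiness. Since $\alpha n-1=(\alpha-\varepsilon)(n-w)$, the lower bound on $m$ in $\mathcal{F}$ says that $\varepsilon(n-1)+(\alpha-\varepsilon)m\geq t$, that is, $k_m\leq n-1$. For $m=w-1$ it reads $1-\alpha\geq t$, so $w-1\in\mathcal{F}$.

Finally, let $n\geq n_0$ and $m\in\mathcal{F}$. Put $k=n-1$ in \eqref{eq:khat} and multiply both sides by $t(n-w)^2/\alpha$. As $r\geq2$, the right side is at most
\[
(w-1)\Lambda(w-1)=(w-1)(2^w-w-1).
\]
The left side is
\begin{align*}
&t\alpha w(1-\alpha w)\,n\left(1-\frac{1}{\alpha n}\right)\left(1-\frac{w}{n}\right)\left(1-\frac{1}{n}\right)\\
&\qquad\geq t\alpha w(1-\alpha w)\left(n-\frac{1}{\alpha}-w-1\right)\geq(w-1)(2^w-w-1),
\end{align*}
where we used $\prod_i(1-z_i)\geq1-\sum_iz_i$ for $z_i\in[0,1]$, and then $n\geq n_0$. Hence $\hat{k}(m,n)\leq n-1$. Since also $k_m\leq n-1$ and $w\leq n-1$, the range contains $n-1$.\qed
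\end{proof}

\begin{remark}
For fixed $\alpha,w,t$ with $0<\alpha w<1$ and $0<t\leq1-\alpha$, every $n\geq n_0$ satisfies \eqref{eq:model}, because then $n>w$ and $\alpha n>1$. Thus \Cref{thm:main} contains Theorem~1 of~\cite{jiang}, together with the value of $n_0$ obtained in its proof. There too, the role of $n_0$ is to make the range non-empty.
\end{remark}

The first bound in \Cref{lem:late} yields a range that needs neither $\hat{k}$ nor $n_0$.

\begin{corollary}\label{cor:linear}
Assume \eqref{eq:model} and a uniform arrival order. Then $\Phi(k,t)<\alpha w$ for every integer $1\leq k<n$ such that
\[
k\geq k_{w-1}\qquad\text{and}\qquad(w-1)(n-1-k)\leq2t(1-\alpha w)(\alpha-\varepsilon)k.
\]
Both conditions hold at $k=n-1$.
\end{corollary}
\begin{proof}
Take $m=w-1$, so that $r=2$. By \Cref{lem:late} and the second condition,
\[
\frac{\alpha}{t}\,\E[N_K-N_k]\leq\frac{\alpha w(w-1)}{2t}\cdot\frac{(n-k)(n-k-1)}{n(n-1)}\leq L(k).
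\]
Now apply \eqref{eq:split} and \Cref{lem:exchange}. At $k=n-1$, the first condition is $1-\alpha\geq t$, and the left side of the second is $0$.\qed
\end{proof}

\section{Numerical examples}\label{sec:examples}
Both examples use $t=\frac12$ and can be checked by hand.

\paragraph{A network below $n_0$.}
In the Solana data of~\cite{jiang}, $n=1397$ and the ten largest validators hold $22.51\%$ of the stake. For illustration, we model these ten as equal whales and all others as equal minnows. Then $w=10$, $\alpha=0.02251$ and $n_0>10^5$. Nevertheless $k_0=895$, so $0\in\mathcal{F}$, and $\hat{k}(0,n)=0$. By \Cref{thm:main}, the whales lose for all $895\leq k\leq1396$.

\paragraph{Late whales can reverse the inequality.}
Let $n=4$, $w=2$, $\alpha=\frac25$, $\varepsilon=\frac1{10}$ and $k=k_1=2$. The first two arrivals include two, one or no whales with probabilities $\frac16$, $\frac23$ and $\frac16$. In the last case one late whale is admitted. Hence
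\[
\Phi\left(2,\tfrac12\right)=\frac16\cdot1+\frac23\cdot\frac45+\frac16\cdot\frac23=\frac{73}{90}>\frac45=\alpha w.
\]
So, under \eqref{eq:model} alone, the condition $\max\{k_m,w\}\leq k<n$ does not guarantee a loss.

\section{Discussion and implications}\label{sec:discussion}
The proof separates two opposing effects. Among the first $k$ arrivals, whales always earn less per unit of power than minnows in expectation, whatever the threshold $t$. The threshold can help the whales only through late admissions, and the validity range of~\cite{jiang} is one in which these are too rare to compensate. Like the original theorem, ours compares expected rewards with and without the attack. We make no claim about the equilibria of the attack game. Two questions remain.

\paragraph{The exact threshold.}
\Cref{lem:exchange} bounds the power of a coalition by $1$, and \eqref{eq:split} ignores the dilution of the early whales by later arrivals. Both steps lose something, and we have not determined the exact set of $k$ for which $\Phi(k,t)<\alpha w$.

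\paragraph{Biased arrival orders.}
The exchange argument relies on $B\cup\{a\}$ and $B\cup\{b\}$ being equally likely. If whales tend to respond sooner, the former set is favoured. It would be useful to know how large a bias is needed to cancel the dilution.

\end{document}
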